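# Limits of Row Segmentation in Spectral Ensemble Clustering: A Linear Lower Bound for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral Ensemble Clustering (SEC) handles big data by row segmentation: $r$ random subsamples are clustered separately, and the resulting incomplete basic partitions are fused. We ask whether fusion can find clusters that no single subsample reveals. Our setting is a symmetric mixture of two Gaussians with $n$ instances in dimension $\alpha n$, $\alpha>1$, and a fixed sampling ratio that puts one subsample below the detection threshold. Each basic partition is a global optimum of K-means with a bounded number of clusters. We prove that the whole ensemble then carries only $\mathcal O(r)$ bits about the true labels. Hence every consensus function has expected accuracy at most $1/2+\mathcal O(\sqrt{r/n})$, even for parameters at which K-means on the whole data is 99% accurate. The bound still holds if the consensus function also receives the inner product of every instance with every centroid, and with this input the order $r=\Theta(n)$ is tight. The same accuracy bound holds for the labels of spectral basic partitions, where the threshold is sharp. The main tool is an information inequality that allows the subsamples to overlap arbitrarily.

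**Categories and Subject Descriptors:** I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Theory

**Keywords:** Ensemble Clustering, Incomplete Basic Partitions, Lower Bound, Gaussian Mixture

## 1. INTRODUCTION

Ensemble clustering merges several basic partitions of a data set into one. Liu et al. [9, 10] showed that normalized cuts on the co-association matrix can be treated as weighted K-means, so that one iteration on $r$ basic partitions of $n$ instances costs $\mathcal O(nrK)$. For data too large to cluster at once, they run K-means on $r$ random subsamples and fuse the labels, a strategy they call row segmentation. With $r=100$ and sampling ratios as low as 20%, it beat K-means on the whole data in their experiments. Since the subsamples together cover every instance many times, one may hope that a good enough consensus function recovers whatever the whole data would reveal.

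Earlier theory bearing on this hope is of two kinds. The first gives guarantees for consensus. Topchy et al. [14] and Jain [7] prove convergence to the truth when the basic partitions are independent noisy versions of it. Mukherjee et al. [12] analyze the fusion of overlapping subgraph clusterings that are already accurate. Zhang et al. [16] bound the distance between a finite ensemble and its infinite limit. The second kind gives impossibility results. Banks et al. [1] locate the signal level below which a sample from a two-component Gaussian mixture cannot be clustered. Communication lower bounds such as [3] treat machines that hold independent samples.

Neither kind settles the question. The guarantees do not say whether very weak basic partitions can be boosted to the true labels. The threshold of [1] applies only while the union of the subsamples stays below it, which can fail already at $r=2$. The communication arguments need messages that are independent given the unknown parameter, whereas overlapping subsamples share their noise.

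We prove that, below the threshold of one subsample, $\Omega(n)$ optimal K-means partitions are needed to beat random guessing by a constant margin. The result concerns a two-component mixture with more features than instances, in fixed proportion, and it holds for every consensus function regardless of running time. We first bound the information in an ensemble by a geometric quantity, the length of the projection of the signal onto the span of all centroids. We then show that its square grows at most linearly in $r$. Finally, we examine the tightness of the threshold and of the linear order.

## 2. ROW SEGMENTATION OF A GAUSSIAN MIXTURE

Fix $\alpha>1$, $p\in(0,1)$, $\Delta>0$ and an integer $K\ge2$. Let $n$ be large, $d=\lfloor\alpha n\rfloor$ and $m=\lfloor pn\rfloor$. The data matrix, with rows $x_1,\dots,x_n$, and its Gram matrix are

$$X=y\mu^\top+G\in\mathbb R^{n\times d},\qquad W=XX^\top. \tag{1}$$

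Here $y$ is uniform on $\{\pm1\}^n$, $\mu$ is any vector with $\|\mu\|=\Delta$, and $G$ has independent standard normal entries. By *pure noise* we mean $X=G$. The accuracy of $\hat y\in\{\pm1\}^n$, up to swapping the two labels, is

$$\mathrm{acc}(\hat y)=\frac12+\frac{|\langle\hat y,y\rangle|}{2n}.$$

Row segmentation draws independent uniform $m$-subsets $S_1,\dots,S_r$ of the instances and computes a partition $\pi_i$ of each $S_i$. As in [9], the binary matrix $B$ has one indicator column per cluster, with zeros at unsampled instances. The clusters of each $\pi_i$ are listed in order of their first members. The signal strength of one subsample is

$$\theta=\frac{p\Delta^4}{\alpha}=\lim_{n\to\infty}\frac{m\Delta^4}{d},$$

and that of the whole data is $\theta/p$. The detection threshold is at strength 1 [1, 2].

Throughout, $P_F$ is the orthogonal projection onto a subspace $F$, $\|\cdot\|$ is the Euclidean or operator norm, and $I(\cdot\,;\cdot)$ is mutual information in nats. Positive constants $c,C$ may change from line to line and never depend on $n$ or $r$.

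### 2.1 From Basic Partitions to Subspaces

Let $F$ be the span of the cluster indicators of a partition of $S$. Its K-means cost is $\sum_{a\in S}\|x_a\|^2-\mathrm{tr}(P_FW)$. Optimal K-means is therefore an instance of the following notion.

**DEFINITION 1 (FITTING RULE).** *A fitting rule is a finite family of nonzero subspaces of $\mathbb R^m$ of dimension at most $K$, chosen independently of the data. On a subsample $S$, it identifies $\mathbb R^m$ with the vectors of $\mathbb R^n$ supported on $S$ and selects the member $F$ that maximizes $\mathrm{tr}(P_FW)$.*

The maximizer is almost surely unique, since a tie is the zero set of a nonzero polynomial in $X$. Let $F_i$ be the subspace selected on $S_i$. Put

$$F=F_1+\dots+F_r,\qquad U=X^\top F,\qquad T=\big((S_i,F_i)_{i\le r},\ WP_F\big).$$

We call $T$ the *transcript*. For K-means, $U$ is the span of all centroids, and $T$ is equivalent to $(B,WB)$. Thus $T$ contains the labels together with the inner product of every instance, sampled or not, with every centroid.

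### 2.2 Information in an Ensemble

Our first theorem needs no assumption on the signal strength or on how the subsamples overlap. The proofs are collected in the appendix.

**THEOREM 1.** *In model (1) with $d\ge n+2$, for any fixed subsamples and any fitting rules,*

$$I(y;T)\le\frac{\Delta^2}{2d}\,\mathbb E\|P_UX^\top y\|^2+\frac{rK\,\mathbb E\|W\|}{2(d-n-1)}. \tag{2}$$

**REMARK 1.** An optimal partition is chosen after comparing exponentially many candidates, so the choice itself might leak much about $y$. Theorem 1 controls this leak by a monotonicity property: removing variance in a direction orthogonal to all centroids keeps all $r$ partitions optimal at once. The part of $\mu$ outside $U$ is such a direction.

**REMARK 2.** The proof splits $W$ into revealed columns and a Schur complement, as the query lower bound of Braverman et al. [4] does. There the subspace is built from earlier answers, and the complement remains a fresh Wishart matrix. Here the subspace depends on the complement, and monotonicity takes the place of independence.

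## 3. LOWER BOUNDS

### 3.1 Spread Rules

To use (2), we must exclude that nearly dependent centroids cancel their noise and expose the signal. The following condition suffices. Let $\delta=\sqrt{1-p}/10$.

**DEFINITION 2 (SPREAD RULE).** *A fitting rule, given for every $n$, is spread if there are constants $\kappa,c>0$ such that the following holds for large $n$. On pure noise, with probability at least $1-e^{-cn}$, every unit vector of the selected subspace is within distance $\delta$ of the cube $\{v:\|v\|_\infty\le\kappa/\sqrt n\}$.*

**THEOREM 2.** *Let $\theta<1$. Suppose that the rule for each random subsample is taken, independently of the data and the subsamples, from a list of at most $K$ spread rules. Then for large $n$, all $r\ge1$, and every possibly randomized function $\hat y$ of $T$,*

$$I(y;T)\le Cr\qquad\text{and}\qquad\mathbb E\,\mathrm{acc}(\hat y)\le\frac12+C\sqrt{\frac rn}. \tag{3}$$

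*The constant $C$ depends only on $\alpha,p,\Delta,K$ and the constants in Definition 2.*

### 3.2 K-means and Spectral Basic Partitions

The *spectral partition* of $S$ splits it by the signs of the top eigenvector of $W_{SS}$. We can now state the main result.

**THEOREM 3.** *In model (1), let $\theta<1$. There is $C=C(\alpha,p,\Delta,K)$ such that the following hold for large $n$ and all $r\ge1$.*

*(a) Let $\pi_i$ be the globally optimal $K_i$-means partition of $S_i$, where $2\le K_i\le K$ is chosen in advance. Then $I(y;B,WB)\le Cr$, and every consensus function of $(B,WB)$ has expected accuracy at most $\frac12+C\sqrt{r/n}$.*

*(b) Let $\pi_i$ be the spectral partition of $S_i$. Then every consensus function of $B$ has expected accuracy at most $\frac12+C\sqrt{r/n}$.*

**REMARK 3.** Each basic partition takes $\Theta(n)$ bits to write down, so counting bits gives nothing beyond a bounded $r$. Theorem 3 shows that only $\mathcal O(1)$ bits per partition concern the truth. It covers SEC with incomplete basic partitions, any other utility function, and any treatment of the missing labels.

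**REMARK 4.** The proof of Theorem 2 uses a bound on the posterior covariance of a single subsample. We obtain it by the method that El Alaoui and Gaitonde [5] introduced for the Sherrington–Kirkpatrick model, namely an approximate resolvent identity with a small Frobenius error. This is what lets the result reach every $\theta<1$.

## 4. TIGHTNESS

### 4.1 Signal Strength

Let $\Phi$ be the standard normal distribution function. For $\beta<\Delta^4$, put

$$\Psi(\beta)=\Phi\left(\sqrt{\frac{\Delta^4-\beta}{\Delta^2+\beta}}\right)>\frac12 .$$

The next theorem records what happens above the threshold. Part (a) follows from [2], and part (b) is a routine perturbation bound.

**THEOREM 4.** *Let $\theta>1$, and allow $p=1$. Measure accuracy on a single subsample.*

*(a) The accuracy of the spectral partition tends to $\Psi(\alpha/p)$ in probability.*

*(b) With probability tending to one, the optimal 2-means partition has accuracy at least $1-10\,\theta^{-1/4}-o(1)$.*

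**REMARK 5.** For spectral basic partitions, the number needed for a constant advantage over guessing jumps from one when $\theta>1$ to $\Omega(n)$ when $\theta<1$. For K-means, one partition suffices once $\theta$ exceeds an absolute constant. We do not claim that this constant is 1.

### 4.2 Number of Basic Partitions

A *hyperplane partition* of $S_i$ is given by $\sigma_i(a)=\mathrm{sign}\langle x_a,\zeta_i\rangle$ for $a\in S_i$, where $\zeta_i$ is a fresh standard Gaussian vector. Set $\sigma_i(a)=0$ off $S_i$. The signed co-association matrix $\sum_i\sigma_i\sigma_i^\top$ counts how often a pair is joined minus how often it is separated.

**THEOREM 5.** *Let $\Delta^4>\alpha$, so that the whole data is above the threshold, and let $p\in(0,1)$ be arbitrary. The following hold with probability tending to one.*

*(a) For $r\ge\frac{2n}{p(1-p)}$ optimal K-means partitions, $(B,WB)$ determines $W$. Hence a consensus function of $(B,WB)$ attains accuracy $\Psi(\alpha)-o(1)$.*

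*(b) For every $\eta>0$ there is $C_\eta$ such that, for $r\ge C_\eta n$ hyperplane partitions, the signs of the top eigenvector of the signed co-association matrix have accuracy at least $\Psi(\alpha)-\eta$.*

**REMARK 6.** Part (a) shows that the linear order in Theorem 3(a) cannot be raised. Part (b) shows that linearly many basic partitions can suffice with labels alone. So for $p<\theta<1$, solving K-means exactly saves at most a constant factor in ensemble size over splitting at random. Hyperplane ensembles go back to Topchy et al. [13], and Lipor et al. [8] relate co-association entries to inner products in a similar way.

## 5. CONSEQUENCES FOR BIG DATA CLUSTERING

All fourteen text data sets in [9] have more than twice as many features as instances, and *mm* has about fifty times as many. Take $\alpha=50$, $p=0.2$ and $\Delta^2=15$, so that $\theta=0.9$. As $n$ grows, the spectral partition of the whole data has accuracy $\Psi(50)\approx0.95$. Row segmentation with $r=o(n)$ optimal K-means partitions has accuracy tending to $0.5$ under every consensus function.

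The gap also appears against K-means itself. Choose $\Delta$ so that $\theta=1/2$, and take $p$ small. By Theorem 4(b), optimal 2-means on the whole data has error at most $10(2p)^{1/4}+o(1)$, which can be made smaller than 1%. Theorem 3 still applies to the subsamples.

The near-linear cost of SEC rests on treating $r$ as a constant. In the setting of Theorem 3, a useful ensemble has $r=\Omega(n)$, so $B$ alone has $\Omega(n^2)$ nonzero entries. This is the order of the co-association matrix that SEC was designed to avoid.

## 6. CONCLUSIONS

For a high-dimensional two-component Gaussian mixture, no consensus of $o(n)$ optimal K-means partitions or spectral partitions succeeds below the detection threshold of one subsample. An improvement must come from larger subsamples, linearly many partitions, or a different way of producing them.

Our results are asymptotic and assume $\alpha>1$ and boundedly many clusters. They do not cover the local optima returned by Lloyd's iteration, so they do not contradict the experiments in [9]. We also leave open whether $\mathcal O(n)$ optimal K-means partitions suffice when only their labels are available.

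## APPENDIX

The law of $(y,W)$ does not depend on the direction of $\mu$. In Appendices A–C we therefore take $\mu$ uniform on the sphere of radius $\Delta$. We use the following standard bounds, in which $q$ is a sum of $N$ independent signs and $0\le sN<1$:

$$\mathbb E_\mu e^{\langle v,\mu\rangle}\le e^{\Delta^2\|v\|^2/2d},\qquad \mathbb E e^{sq^2/2}\le(1-sN)^{-1/2}. \tag{4}$$

The singular values of a standard Gaussian $N\times d$ matrix, $N\le d$, lie within $\sqrt N+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$ [15, Corollary 5.35]. We have $W\succeq GP_{\mu^\perp}G^\top$, $\|X\|\le\|G\|+\Delta\sqrt n$ and $\alpha>1$. So there are $c_0,C_0>0$ such that, both under (1) and for pure noise,

$$\Pr\big[c_0n\mathbf I\preceq W\preceq C_0n\mathbf I\big]\ge1-e^{-cn},\qquad \mathbb E\|W\|^4\le Cn^4. \tag{5}$$

## A. PROOF OF THEOREM 1

*Proof.* Let $\mathbb P_y$ be the law of the data given $y$, and let $\mathbb Q_j$ be the law of pure noise with $j$ features. We compare the laws of $T$ under $\mathbb P_y$ and $\mathbb Q_{d-1}$.

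Fix a possible value $(F_1,\dots,F_r)$ of the selected subspaces, and let $\mathcal E$ be the event that each $F_i$ is the unique maximizer of its rule. Let $k=\dim F\le\min(rK,n)$. Use an orthonormal basis adapted to $F\oplus F^\perp$, so that $X$ has row blocks $X_1,X_2$ and $y$ has blocks $y_1,y_2$. Let $U$ be the row space of $X_1$, and put

$$Y=(W_{11},W_{21}),\qquad Z=W_{22}-W_{21}W_{11}^{-1}W_{12}=X_2(\mathbf I-P_U)X_2^\top .$$

The pair $(Y,Z)$ determines $W$. Also, $Y$ is equivalent to $WP_F$ and is a function of $(X_1,X_2P_U)$. In Steps 1–3 the subspace $F$ is deterministic, and we do not condition on $\mathcal E$.

**Step 1: monotonicity.** Replace $Z$ by some $Z'\preceq Z$ while keeping $Y$. This replaces $W$ by $W-N$, where $N\succeq0$ vanishes on $F$. If $\mathcal E$ holds for $W$, then every competitor $F'$ of $F_i$ satisfies

$$\mathrm{tr}(P_{F'}(W-N))\le\mathrm{tr}(P_{F'}W)<\mathrm{tr}(P_{F_i}W)=\mathrm{tr}(P_{F_i}(W-N)).$$

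So $\mathcal E$ also holds for $W-N$.

**Step 2: the selection event.** Under $\mathbb P_y$, condition on $(\mu,X_1,X_2P_U)$. Choose a subspace $H\subseteq U^\perp\cap\mu^\perp$ of dimension $d-k-1$, as a function of $(\mu,X_1)$. Then

$$Z\succeq Z':=X_2P_HX_2^\top=G_2P_HG_2^\top .$$

Conditionally, $Z'$ is a standard Wishart matrix with $d-k-1$ degrees of freedom. This is exactly the law of $Z$ given $Y$ under $\mathbb Q_{d-1}$. By Step 1,

$$\mathbb P_y(\mathcal E\mid Y)\le\mathbb Q_{d-1}(\mathcal E\mid Y). \tag{6}$$

**Step 3: the revealed columns.** The density of $X$ under $\mathbb P_y$ relative to $\mathbb Q_d$ is $\mathbb E_\mu\exp(\langle X^\top y,\mu\rangle-n\Delta^2/2)$. Under $\mathbb Q_d$, given $(X_1,X_2P_U)$, the vector $(\mathbf I-P_U)X^\top y$ is centered Gaussian with covariance $\|y_2\|^2(\mathbf I-P_U)\preceq n\mathbf I$. Integrating it out contributes a factor of at most $e^{n\Delta^2/2}$. Moreover,

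$$\|P_UX^\top y\|^2=\|W_{11}^{-1/2}(W_{11}y_1+W_{12}y_2)\|^2$$

is a function of $Y$. Hence (4) gives

$$\frac{d\mathbb P_y}{d\mathbb Q_d}(Y)\le\exp\Big(\frac{\Delta^2}{2d}\|P_UX^\top y\|^2\Big). \tag{7}$$

Under both $\mathbb Q_d$ and $\mathbb Q_{d-1}$, the rows of $W_{21}$ given $W_{11}$ are independent $N(0,W_{11})$. The Wishart density and the Bartlett decomposition [11, Section 3.2] then give

$$\frac{d\mathbb Q_d}{d\mathbb Q_{d-1}}(Y)=\frac{(\det W_{11})^{1/2}}{\prod_{j=1}^k\mathbb E\chi_{d-j}}\le\Big(\frac{\|W_{11}\|}{d-k-1}\Big)^{k/2}, \tag{8}$$

where we used $\mathbb E\chi_j\ge\sqrt{j-1}$.

**Step 4: conclusion.** Multiply (6), (7) and (8). The result bounds the density of $T$ under $\mathbb P_y$ relative to $\mathbb Q_{d-1}$ on the part of the transcript space where the subspaces equal $(F_1,\dots,F_r)$. This holds for each of the finitely many such values. Since $\mathbb Q_{d-1}$ does not depend on $y$,

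$$I(y;T)\le\mathbb E\log\frac{d\mathbb P_y}{d\mathbb Q_{d-1}}(T)\le\mathbb E\Big[\frac{\Delta^2}{2d}\|P_UX^\top y\|^2+\frac k2\log\frac{\|W\|}{d-k-1}\Big].$$

Now $\log x\le x$ and $k\le\min(rK,n)$ yield (2). ■

## B. PROOF OF THEOREM 2

Put $h=X^\top y$. We begin with two lemmas about a single subsample.

**LEMMA 1.** *Let $\theta<1$ and fix an $m$-subset $S$.*

*(a) An event that depends only on $X_S$ and has probability $\epsilon$ on pure noise has probability at most $C\sqrt\epsilon$ under (1).*

*(b) Every unit vector $u\in\mathbb R^d$ that is a function of $X_S$ satisfies $\mathbb E\langle u,h\rangle^2\le Cn$.*

*Proof.* Until the last paragraph, $X,y,G,W$ denote the restrictions to $S$, and $\mathbb Q$ is the law of pure noise. For a function $f(X,y,\mu)$ write

$$[f]=\mathbb E_{y,\mu}\big(f\,e^{y^\top X\mu-m\Delta^2/2}\big),\qquad L=[1],\qquad M=[yy^\top].$$

The expectation of $f$ under (1) is $\mathbb E_{\mathbb Q}[f]$.

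Let $(y',\mu')$ be an independent copy of $(y,\mu)$, and put $q=\langle y,y'\rangle$ and $t=\langle\mu,\mu'\rangle$. Completing the square gives

$$\mathbb E_{\mathbb Q}\big\|[f]\big\|_{\mathrm F}^2=\mathbb E\,e^{qt}\big\langle f(\tilde X,y,\mu),f(\tilde X,y',\mu')\big\rangle,\qquad\tilde X=G+y\mu^\top+y'\mu'^\top. \tag{9}$$

Choose $\lambda>1$ with $\lambda^2\theta<1$. By (4), $\mathbb Ee^{\lambda qt}\le(1-\lambda^2m\Delta^4/d)^{-1/2}\le C$. The variables $q/\sqrt n$ and $t\sqrt n$ have bounded moments of every order, so Hölder's inequality gives

$$\mathbb E\,e^{qt}|q|^i|t|^j\le Cn^{(i-j)/2}\qquad(0\le i,j\le3). \tag{10}$$

In particular $\mathbb E_{\mathbb Q}L^2\le C$, and (a) follows from the Cauchy–Schwarz inequality.

*A resolvent identity.* Let $\nu=m+d/\Delta^2$, and define

$$R_1=\big[((1+\Delta^2)y-X\mu)y^\top-\mathbf I\big],\qquad R_2=\big[(\nu\mu-X^\top y)y^\top\big].$$

Eliminating $[\mu y^\top]$ gives

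$$\big((1+\Delta^2)\mathbf I-W/\nu\big)M=L\mathbf I+R_1+XR_2/\nu. \tag{11}$$

*The first error term.* We have $(1+\Delta^2)y-\tilde X\mu=y-ty'-G\mu$. Inserting this into (9) and averaging over $G$,

$$\mathbb E_{\mathbb Q}\|R_1\|_{\mathrm F}^2=\mathbb E\,e^{qt}\big((q^2-mqt-m)+q^2t^2+2qt\big).$$

Fix $t$ and let $\tau=\tanh t$. Differentiating $\mathbb E_qe^{qt}=\cosh^mt$ shows that

$$\mathbb E_q\,e^{qt}(q^2-mqt-m)=\big(m^2\tau(\tau-t)-m\tau^2\big)\cosh^mt\le0.$$

By (10), $\mathbb E_{\mathbb Q}\|R_1\|_{\mathrm F}^2\le C$.

*The second error term.* We have $\nu\mu-\tilde X^\top y=(d/\Delta^2)\mu-q\mu'-G^\top y$, so

$$\mathbb E_{\mathbb Q}\|R_2\|_{\mathrm F}^2=\mathbb E\,e^{qt}\big(d^2\Delta^{-4}qt-dq^2+q^3t\big).$$

A coordinate $\omega$ of a uniform unit vector in $\mathbb R^d$ has density proportional to $(1-\omega^2)^{(d-3)/2}$. Integration by parts gives

$$(d-1)\,\mathbb E\,\omega g(\omega)=\mathbb E\,(1-\omega^2)g'(\omega). \tag{12}$$

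As $t$ is distributed like $\Delta^2\omega$, we get $\mathbb E_t\,qte^{qt}\le\Delta^4q^2\,\mathbb E_te^{qt}/(d-1)$. Since $d^2/(d-1)-d\le2$, it follows from (10) that

$$\mathbb E_{\mathbb Q}\|R_2\|_{\mathrm F}^2\le\mathbb E\,e^{qt}(2q^2+q^3t)\le Cn.$$

*The norm of $M$.* Because $\theta<1$,

$$(1+\Delta^2)\nu-(\sqrt m+\sqrt d)^2=(\Delta\sqrt m-\sqrt d/\Delta)^2\ge cn.$$

So outside an event of $\mathbb Q$-probability $e^{-cn}$, the first factor in (11) is at least $c\mathbf I$ and $\|W\|\le Cn$. There, (11) gives

$$\|M\|\le C\big(L+\|R_1\|_{\mathrm F}+\|R_2\|_{\mathrm F}/\sqrt n\big).$$

On the exceptional event we use $\|M\|\le\mathrm{tr}M=mL$, Hölder's inequality and (5). Altogether,

$$\mathbb E\langle u,X^\top y\rangle^2=\mathbb E_{\mathbb Q}\,u^\top X^\top MXu\le\mathbb E_{\mathbb Q}\big(\|W\|\,\|M\|\big)\le Cn. \tag{13}$$

*The overlap with $\mu$.* Given $(X,y)$, the vector $\mu$ has density proportional to $e^{\langle z,\mu\rangle}$ on its sphere, where $z=X^\top y$. Let $s=\Delta\|z\|$, and let $x$ be the conditional second moment of $\langle z,\mu\rangle/s$. Taking $g(\omega)=\omega e^{s\omega}$ in (12) gives $(d-1)x\le1+s\sqrt x$. Hence $x\le2/(d-1)+s^2/(d-1)^2$. By rotational symmetry about $z$,

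$$\mathbb E(\mu\mu^\top\mid X,y)\preceq\frac{2\Delta^2}{d-1}\mathbf I+\frac{\Delta^4}{(d-1)^2}zz^\top.$$

With (13), this gives $\mathbb E\langle u,\mu\rangle^2\le C/n$.

Returning to the whole data, we have

$$h=X_S^\top y_S+(n-m)\mu+G_{S^c}^\top y_{S^c}.$$

The last term is $N(0,(n-m)\mathbf I)$ and is independent of $u$. So the inner product of $u$ with each of the three terms has second moment at most $Cn$. ■

**LEMMA 2.** *For every $\kappa>0$ there are $c_1,c>0$ with the following property. Let $V\subseteq\mathbb R^n$ be a fixed subspace of dimension at most $c_1n$, and let $S$ be a uniform $m$-subset. With probability at least $1-e^{-cn}$, every unit vector $\xi$ that is supported on $S$ and lies within $\delta$ of the cube $\{\|v\|_\infty\le\kappa/\sqrt n\}$ has $\mathrm{dist}(\xi,V)\ge\delta$.*

*Proof.* Let $\Pi$ be the nearest-point map onto the cube. It is 1-Lipschitz and preserves supports. Take a $\delta$-net of the unit ball of $V$ with at most $(3/\delta)^{c_1n}$ points.

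Suppose such a $\xi$ has $\mathrm{dist}(\xi,V)<\delta$. Then some net point $w$ has $\|w-\xi\|\le2\delta$, and $v=\Pi w$ is within $2\delta$ of $\Pi\xi$. Therefore

$$\|v\|\ge1-3\delta\ge\frac12,\qquad\sum_{a\notin S}v_a^2\le4\delta^2<\frac{1-p}8.$$

For a fixed $v$ in the cube with $\|v\|\ge1/2$, the last sum has mean at least $(1-p)/4$ and terms in $[0,\kappa^2/n]$. By Hoeffding's inequality for sampling without replacement [6], it falls below $(1-p)/8$ with probability at most $\exp(-(1-p)^2n/(32\kappa^4))$. A union bound over the net proves the lemma for small $c_1$. ■

The next lemma passes from one subsample to all of them.

**LEMMA 3.** *Under the assumptions of Theorem 2, if $2K^2r\le c_1n$, then $\mathbb E\|P_Uh\|^2\le Crn$.*

*Proof.* Condition on which rule is assigned to each subsample. For a fresh uniform subsample $S$, let $F^{(j)}(S)$ be the subspace selected by the $j$th rule of the list. Define

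$$\Gamma=\sum_j\mathbb E_S\,P_{X^\top F^{(j)}(S)},$$

which is a function of $X$. We have $\mathrm{tr}\,\Gamma\le K^2$. Applying Lemma 1(b) to an orthonormal basis of each $X^\top F^{(j)}(S)$ gives $\mathbb E\,h^\top\Gamma h\le Cn$.

Let $V_0$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $1/r$. Then

$$\dim V_0\le K^2r,\qquad\mathbb E\|P_{V_0}h\|^2\le r\,\mathbb E\,h^\top\Gamma h\le Crn. \tag{14}$$

Put $U_i=X^\top F_i$ and $V_i=V_{i-1}+U_i$. Define

$$f_i=(P_{V_i}-P_{V_0})h,\qquad h_i=h-P_{V_i}h=h_0-f_i.$$

Each $V_{i-1}$ lies in the row space of $X$. So $V_{i-1}=X^\top V'$ for a subspace $V'\subseteq\mathbb R^n$ of dimension at most $c_1n$ that is independent of $S_i$.

Call step $i$ *good* if the event in (5) holds and every unit vector of $F_i$ is at distance at least $\delta$ from $V'$. By Definition 2, Lemma 1(a) and Lemma 2, a step is good with probability at least $1-e^{-cn}$. In a good step,

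$$\mathrm{dist}(u,V_{i-1})\ge\delta'\|u\|\quad\text{for all }u\in U_i,\qquad\text{where }\delta'=\delta\sqrt{c_0/C_0}.$$

Every unit vector $w\in V_i\cap V_{i-1}^\perp$ then equals $(\mathbf I-P_{V_{i-1}})u$ for some $u\in U_i$ with $\|u\|\le1/\delta'$. Hence $\langle w,h\rangle=\langle u,h_{i-1}\rangle\le\|P_{U_i}h_{i-1}\|/\delta'$. In all cases,

$$\|f_i\|^2-\|f_{i-1}\|^2\le\delta'^{-2}\|P_{U_i}h_{i-1}\|^2+\|h\|^2\,\mathbf 1\{\text{step }i\text{ is not good}\}.$$

The last term has expectation $o(1)$, because $\|h\|^2\le n\|W\|$.

Now average the first term over $S_i$ alone. The space $V_0$ is invariant under $\Gamma$, and $f_{i-1}\perp V_0$, so

$$\mathbb E_{S_i}\|P_{U_i}h_{i-1}\|^2\le h_{i-1}^\top\Gamma h_{i-1}\le2h_0^\top\Gamma h_0+2f_{i-1}^\top\Gamma f_{i-1}\le2h^\top\Gamma h+\frac2r\|f_{i-1}\|^2.$$

Thus $\mathbb E\|f_i\|^2\le(1+C/r)\,\mathbb E\|f_{i-1}\|^2+Cn$. Since $f_0=0$, we get $\mathbb E\|f_r\|^2\le Ce^Crn$. Finally $U\subseteq V_r$, so $\|P_Uh\|^2\le\|P_{V_0}h\|^2+\|f_r\|^2$, and (14) completes the proof. ■

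*Proof of Theorem 2.* If $2K^2r>c_1n$, then $I(y;T)\le n\log2\le Cr$. Otherwise apply Theorem 1 conditionally on the subsamples and rules, which are independent of $y$. Lemma 3 and (5) bound both terms of (2) by $Cr$.

If $\hat y$ were independent of $y$, then (4) would give $\mathbb E\exp(\langle\hat y,y\rangle^2/4n)\le\sqrt2$. The Donsker–Varadhan inequality and data processing therefore give

$$\frac{\mathbb E\langle\hat y,y\rangle^2}{4n}\le I(y;T)+\log\sqrt2\le Cr.$$

The accuracy bound follows from Jensen's inequality. ■

## C. PROOF OF THEOREM 3

**LEMMA 4.** *There is $\varepsilon>0$ such that, on $m$ instances of pure noise, with probability at least $1-e^{-cn}$, every cluster of the optimal $j$-means partition has more than $\varepsilon m$ members, for all $2\le j\le K$.*

*Proof.* Here $W$ is the $m\times m$ Gram matrix. Let $H=W-d\mathbf I$ and $b_J=\mathbf 1_J/\sqrt{|J|}$. The following three events hold together with probability at least $1-e^{-cn}$.

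(i) $c_0n\mathbf I\preceq W\preceq C_0n\mathbf I$, and hence $\|H\|\le Cn$. This is (5).

(ii) Every $J$ with $|J|\ge m/K$ has $\sum_{a\ne b\in J}W_{ab}^2\ge c_2n^3$, for a constant $c_2>0$. To see this, order $J$ and project its $i$th instance onto the span of the earlier ones. The squared lengths are independent $\chi^2_{i-1}$ variables. Under (i), the sum in question is at least $c_0n$ times their total. The total is $\chi^2$ with $\binom{|J|}2$ degrees of freedom, so it exceeds half its mean except with probability $e^{-cn^2}$. There are at most $2^m$ sets $J$.

(iii) Every nonempty $J$ with $|J|\le\varepsilon m$ has $|b_J^\top Hb_J|\le\eta n$, where $\eta=c_2/(2\pi C_0)$. Indeed $b_J^\top Wb_J\sim\chi^2_d$, and a union bound over at most $(e/\varepsilon)^{\varepsilon m}$ sets succeeds for small $\varepsilon$.

Assume (i)–(iii). We first show that every $J$ with $|J|\ge m/K$ has a profitable split. Let $\rho_{ab}=W_{ab}/\sqrt{W_{aa}W_{bb}}$ for $a,b\in J$. Let $\sigma_a=\mathrm{sign}\langle x_a,\zeta\rangle$ on $J$ and $\sigma_a=0$ elsewhere, with $\zeta$ standard Gaussian. Grothendieck's identity gives $\mathbb E_\zeta\sigma_a\sigma_b=\frac2\pi\arcsin\rho_{ab}$. We use (iii) for the diagonal terms and $W_{ab}\arcsin\rho_{ab}\ge W_{ab}^2/(C_0n)$ for the others:

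$$\mathbb E_\zeta\,\sigma^\top H\sigma\ge-\eta n^2+\frac{2c_2n^2}{\pi C_0}=3\eta n^2.$$

By the power series of $\arcsin$, the matrix $\mathbb E_\zeta\sigma\sigma^\top$ is a convex combination of positive entrywise powers of $\rho$. By Schur's inequality, each has norm at most $\|\rho\|\le C_0/c_0$. So $\mathbb E_\zeta\langle\sigma,b_J\rangle^2\le C$.

Put $\sigma'=\sigma-\langle\sigma,b_J\rangle b_J$. Then

$$\mathbb E_\zeta|\sigma'^\top H\sigma'-\sigma^\top H\sigma|\le2\|H\|\sqrt n\;\mathbb E_\zeta|\langle\sigma,b_J\rangle|\le Cn^{3/2}.$$

For large $n$, some $\sigma$ therefore has $\sigma'^\top H\sigma'\ge2\eta n^2$. As $\sigma'\ne0$, it splits $J$ into two nonempty parts. Their indicators span the same plane as the orthonormal vectors $b_J$ and $v=\sigma'/\|\sigma'\|$, and

$$v^\top Hv\ge2\eta n. \tag{15}$$

Now take $\varepsilon<1/K$, and suppose an optimal partition has a cluster $J_0$ with $|J_0|\le\varepsilon m$. Let $J_1$ be a largest cluster and $J=J_0\cup J_1$. The indicators of $J_0$ and $J_1$ span the same plane as the orthonormal vectors $b_J$ and

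$$v_0=\sqrt{|J_1|/|J|}\;b_{J_0}-\sqrt{|J_0|/|J|}\;b_{J_1}.$$

We have $\|v_0-b_{J_0}\|^2\le2|J_0|/|J|\le2\varepsilon K$. By (iii),

$$v_0^\top Hv_0\le\eta n+2\|H\|\sqrt{2\varepsilon K}<2\eta n$$

for small $\varepsilon$. Replacing $J_0,J_1$ by the split in (15) keeps the number of clusters and raises $\mathrm{tr}(P_FW)$ by $v^\top Hv-v_0^\top Hv_0>0$. This contradicts optimality. ■

*Proof of Theorem 3.* (a) If all clusters have more than $\varepsilon m$ members, every unit vector in the span of their indicators has entries of size at most $(\varepsilon m)^{-1/2}$. By Lemma 4, the $K-1$ K-means rules are spread, and Theorem 2 applies.

(b) We approximate the spectral partition by a fitting rule. Let $u$ be the top unit eigenvector of $W_{SS}$. On pure noise it is uniform on the sphere, up to sign. Its expected squared distance to the cube is at most

$$\frac n{\kappa^2}\sum_a\mathbb Eu_a^4\le\frac{3n}{\kappa^2m}\le(\delta/4)^2$$

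for large $\kappa$. By concentration on the sphere, the distance is at most $\delta/2$ with probability at least $1-e^{-cn}$.

For fixed $n$, consider the rule whose family consists of the lines through a finite net of the sphere. Almost surely, the top eigenvalue is simple and $u$ has no zero entry. As the mesh tends to zero, the selected line therefore converges to the line through $u$. Choose the mesh so that, with probability at least $1-e^{-n}$ both under (1) and for pure noise, the selected line contains a unit vector that is within $\delta/2$ of $u$ and has the same signs.

This rule is spread, and the constant of Theorem 2 does not depend on the size of its family. For $r\le n$, its transcript reproduces all $r$ spectral partitions except with probability $ne^{-n}$. So (3) gives the claim. For $r>n$ the claim is trivial. ■

## D. PROOF OF THEOREM 4

*Proof.* Restrict all matrices to the subsample, and let $\beta=\alpha/p=\lim d/m$.

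(a) We use the Gaussian case of [2], which in our normalization reads as follows. If $\Delta^4>\beta$, then with probability tending to one the top two eigenvalues of $W$ differ by at least $cn$. Moreover, the top unit eigenvector $u$ satisfies

$$\frac{\langle u,y\rangle^2}m\to\gamma^2:=\frac{\Delta^4-\beta}{\Delta^4+\Delta^2}$$

in probability.

Choose the sign of $u$ so that $\langle u,y\rangle\ge0$. Given $y$, the law of $W$ is invariant under orthogonal maps that fix $y$. So the component of $u$ orthogonal to $y$ has a uniform direction. It follows that the empirical distribution of the numbers $\sqrt m\,y_au_a$ converges in probability to $N(\gamma,1-\gamma^2)$. The accuracy therefore tends to $\Phi(\gamma/\sqrt{1-\gamma^2})=\Psi(\beta)$.

(b) Write $W=d\mathbf I+\Delta^2yy^\top+N$, where

$$N=GG^\top-d\mathbf I+G\mu y^\top+y\mu^\top G^\top.$$

With probability tending to one, $\|N\|\le(3\sqrt{md}+2\Delta m)(1+o(1))$. Let $F$ belong to the optimal partition. Comparing it with the true partition gives

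$$\Delta^2\|P_Fy\|^2+2\|N\|\ge\Delta^2m-2\|N\|.$$

Since $\Delta^4\ge\theta>1$, we obtain

$$\frac{\|y-P_Fy\|^2}m\le\frac{12}{\sqrt\theta}+\frac8\Delta+o(1)\le20\,\theta^{-1/4}+o(1).$$

A cluster of size $\ell$ whose minority class has $s$ members contributes $4s(\ell-s)/\ell\ge2s$ to $\|y-P_Fy\|^2$. So the minorities make up at most a fraction $10\,\theta^{-1/4}+o(1)$ of the subsample. If the two clusters have different majority classes, this proves the claim. Otherwise the minorities make up a fraction $1/2-o(1)$, and the claim holds because accuracy is always at least $1/2$. ■

## E. PROOF OF THEOREM 5

*Proof.* (a) The column space of $B$ contains every $\mathbf 1_{S_i}$. Fix a nonzero $w\in\mathbb R^n$. If $w$ is constant, then $\langle w,\mathbf 1_S\rangle\ne0$. Otherwise take $a,b$ with $w_a\ne w_b$. Swapping $a$ and $b$ pairs up the sets $S$ that contain exactly one of them, and at most one set in each pair is orthogonal to $w$. In both cases,

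$$\Pr[\langle w,\mathbf 1_S\rangle\ne0]\ge\frac{m(n-m)}{n(n-1)}=p(1-p)-o(1).$$

Until the vectors $\mathbf 1_{S_i}$ span $\mathbb R^n$, each new one thus raises the rank with at least this probability. By a Chernoff bound, $B$ has rank $n$ with probability tending to one. Then $W=(WB)B^\top(BB^\top)^{-1}$, and Theorem 4(a) with $p=1$ applies.

(b) With probability tending to one, the event in (5) holds, the top two eigenvalues of $W$ differ by at least $cn$, and all entries of $W-d\mathbf I$ are $\mathcal O(\sqrt{n\log n})$. Condition on such an $X$.

Let $\rho$ be the correlation matrix of $W$, so that $\|\rho-W/d\|=o(1)$. The matrix $\Sigma=\mathbb E\sigma_i\sigma_i^\top$ has constant diagonal, and for $a\ne b$,

$$\Sigma_{ab}=\frac{m(m-1)}{n(n-1)}\cdot\frac2\pi\arcsin\rho_{ab}.$$

Replacing $\arcsin\rho_{ab}$ by $\rho_{ab}$ off the diagonal changes $\Sigma$ by $\mathcal O(n(\log n/n)^{3/2})=o(1)$ in norm. So for some scalar $s_n$,

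$$\Big\|\Sigma-s_n\mathbf I-\frac{2p^2}{\pi d}W\Big\|=o(1). \tag{16}$$

Next we check that $\sigma_i$ is subgaussian with a constant parameter. The vector $X\zeta_i$ has the law of $\sqrt{c_0n}\,(g+Ag')$, where $g,g'$ are independent standard Gaussian vectors and $A=(W/(c_0n)-\mathbf I)^{1/2}$ has bounded norm. Let $v$ be a unit vector. Given $S_i$ and $g'$, the signs are independent, so $\langle\sigma_i,v\rangle$ is subgaussian about its conditional mean. That mean is

$$\sum_{a\in S_i}v_a\big(2\Phi((Ag')_a)-1\big).$$

It is an odd $C$-Lipschitz function of $g'$, so it is subgaussian as well.

The covariance estimate for independent subgaussian vectors [15, Remark 5.40] now gives, for $r\ge n$ and with probability tending to one,

$$\Big\|\frac1r\sum_i\sigma_i\sigma_i^\top-\Sigma\Big\|\le C\sqrt{n/r}.$$

Let $u$ be the top unit eigenvector of $W$. By (16) and the Davis–Kahan theorem, the top unit eigenvector of the signed co-association matrix is within $s=C\sqrt{n/r}+o(1)$ of $\pm u$. Among the coordinates with $|u_a|>\sqrt{s/n}$, at most $sn$ change sign. By the limit law in Appendix D, the other coordinates make up a fraction $\mathcal O(\sqrt s)+o(1)$. The accuracy is therefore at least $\Psi(\alpha)-\mathcal O(\sqrt s)-o(1)$, which exceeds $\Psi(\alpha)-\eta$ once $C_\eta$ is large. ■
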